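# THE GAP BETWEEN SOLVABILITY AND CONVERGENCE OF A NEWTON-LIKE METHOD FOR GENERALIZED OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare two thresholds for the initial residual of an inclusion $Fx+Gx\ni0$, where $G$ is maximal monotone in a Hilbert space. One guarantees a solution, and the other guarantees convergence of the generalized Newton method. They coincide under Kantorovich's hypotheses, and we find the order of the gap when these hypotheses are slightly relaxed. If $F'$ is Hölder continuous with exponent $p<1$, the gap is always positive, but it is $e^{-\Theta(1/(1-p))}$ as $p\to1$. The standard majorizing sequence loses a multiple of $1-p$. If a Lipschitz derivative is replaced by an approximation with a small error $l$, the gap has order $l^2$. If the ratio of the Lipschitz constant to the center Lipschitz constant is below an absolute constant greater than one, there is no gap. Our constants in general Hilbert spaces are poor. On the real line, the critical ratio is exactly $3+\sqrt{10}$, and the Hölder gap is $(3+\sqrt{10})^{-(2+o(1))/(1-p)}$.

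2020 *Mathematics Subject Classification.* 47H05, 47J25, 49M15, 65J15.

*Key words and phrases.* Maximal monotone operator, Newton-like method, Kantorovich theorem, Hölder continuous derivative, center Lipschitz condition, mixed variational inequality.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $B_r[x]$ be the closed ball with center $x$ and radius $r$. We fix a ball $B_R[x_0]$ and an operator $F$, with values in $\mathcal H$, which is continuously Fréchet differentiable on a neighborhood of that ball. Its derivative at $x$ is written $F'_x$. Let $G:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $\alpha\ge0$ satisfy

$$\langle y_2-y_1,x_2-x_1\rangle\ge\alpha\|x_2-x_1\|^2\qquad(y_1\in Gx_1,\ y_2\in Gx_2).$$

We study the inclusion

$$Fx+Gx\ni0.\tag{1.1}$$

When $G=\partial\phi$ for a proper lower semicontinuous convex function $\phi$, this is the mixed variational inequality

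$$\langle Fx,y-x\rangle\ge\phi(x)-\phi(y)\qquad(y\in\mathcal H).\tag{1.2}$$

Sahu, Singh, Singh and Cho [12] analyzed the following scheme.

**Algorithm 1.1.** Given bounded linear operators $A(x)$, $x\in B_R[x_0]$, determine $x_{n+1}$ from

$$Fx_n+A(x_n)(x_{n+1}-x_n)+Gx_{n+1}\ni0.\tag{1.3}$$

The choice $A(x)=F'_x$ is the *generalized Newton method*. We say that (1.3) *converges* if its iterates are uniquely defined, lie in the interior of $B_R[x_0]$ and tend to a solution of (1.1).

The semilocal theory starts from the condition

(H1) $\|Fx_0+y_0\|\le\beta$ for some $y_0\in Gx_0$,

and from a number $c>0$ with

$$\langle F'_{x_0}h,h\rangle+\alpha\|h\|^2\ge c\|h\|^2\qquad(h\in\mathcal H).\tag{1.4}$$

The following version of Kantorovich's theorem is due to Uko [14]; see Silva [13] for the case of equality.

**Theorem 1.1.** *Assume* (H1) *and* (1.4), *and let $F'$ be $K$-Lipschitz on $B_R[x_0]$, where $R=c/K$. If $2K\beta\le c^2$, then the generalized Newton method converges.*

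In [12, Remark 2.4], three relaxations of these hypotheses are singled out: a general modulus of continuity $\omega$, an inexact derivative $A(x)$, and a separate modulus $\omega_0$ at the center. For the derivative, the two moduli mean that

$$\|F'_x-F'_y\|\le\omega(\|x-y\|),\qquad\|F'_x-F'_{x_0}\|\le\omega_0(\|x-x_0\|).\tag{1.5}$$

Put $a=c-\omega_0$ and take $R$ to be the first zero of $a$. Then (1.4) and (1.5) imply the one-sided condition

(H2) $\langle F'_xh,h\rangle+\alpha\|h\|^2\ge a(\|x-x_0\|)\|h\|^2$ for $x\in B_R[x_0]$ and $h\in\mathcal H$, where $a$ is continuous, nonincreasing, positive on $[0,R)$ and zero at $R$.

Under (H1) and (H2), the ball contains a solution as soon as

$$\beta\le\beta^*:=\int_0^Ra(s)\,ds\tag{1.6}$$

(see Lemma 2.2). The scalar equation $\int_0^xa(|s|)\,ds=\beta$ shows that $\beta^*$ cannot be increased. Neither $\omega$ nor $A$ appears in (1.6), which suggests the following question.

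*How far below $\beta^*$ does each of the three relaxations really push the threshold for convergence?*

We consider one model case for each relaxation, always with (H1), (1.4) and (1.5):

**(a)** $\omega(t)=\omega_0(t)=Kt^p$ with $0<p<1$, and $A(x)=F'_x$. Here $R=(c/K)^{1/p}$ and $\beta^*=pcR/(1+p)$.

**(b)** $\omega(t)=\omega_0(t)=Kt$ and $\|A(x)-F'_x\|\le l$. Here $R=c/K$ and $\beta^*=c^2/(2K)$.

**(c)** $\omega(t)=Kt$ and $\omega_0(t)=K_0t$ with $0<K_0\le K$, and $A(x)=F'_x$. Here $R=c/K_0$ and $\beta^*=c^2/(2K_0)$.

For $G=0$, case (a) goes back to Vertgeim [16], and the range between the known convergence criteria and (1.6) has been narrowed repeatedly; see [1, 3, 9]. In case (b), the usual majorant argument (see Dennis [6]) requires $2K\beta\le(c-2l)^2$. Case (c) was treated for (1.1) in [12, 15]. For $G=0$, Argyros and Hilout [2] obtained the criterion

$$\beta\le\frac{8\beta^*}{4+\sqrt{K/K_0}+\sqrt{8+K/K_0}}.\tag{1.7}$$

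Near Kantorovich's case, all criteria known to us lose an amount of first order in $1-p$, $l$ or $K-K_0$. Remark 2.6 explains why the standard majorizing sequence must do so in cases (a) and (c).

**Definition 1.2.** The *Hölder gap* $\Delta(p)$ is the supremum of the numbers $\delta\in[0,1)$ for which the method fails to converge for some problem of type (a) with $\beta=(1-\delta)\beta^*$. We write $\Delta_1(p)$ for the same quantity with $\mathcal H=\mathbb R$.

The purpose of this paper is to show that none of the three losses is of first order. Put $\kappa_1=3+\sqrt{10}$. We prove that there is an absolute constant $\varepsilon>0$ for which the following statements hold.

(1) In case (a), $\Delta(p)\ge\Delta_1(p)>0$ for every $p<1$, and

$$\Delta(p)\le2(1+\varepsilon)^{-2p/(1-p)}\quad\text{for }p\ge\frac1{1+\varepsilon},\qquad\lim_{p\to1}\Delta_1(p)^{1-p}=\kappa_1^{-2}.$$

(2) In case (b), the condition $2K\beta\le c^2-Cl^2$ implies convergence for $C=2/\varepsilon^2$. It does not do so for any $C<4$.

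(3) In case (c), the solvability condition $2K_0\beta\le c^2$ itself implies convergence when $K\le(1+\varepsilon)K_0$. For $\mathcal H=\mathbb R$, it does so if and only if $K<\kappa_1K_0$.

The value of $\varepsilon$ produced by our proof is extremely small. In general Hilbert spaces, the results therefore determine orders of magnitude, but they do not improve the known criteria at, say, $p=1/2$. We have not found the best constants beyond dimension one.

The proof rests on a rigidity estimate. If the solution lies near the boundary of the ball, then the problem is nearly extremal for (1.6), and this forces the iterates to follow a nearly straight curve. That curve is the classical Newton path (see [7]). The picture is related to the cones of convergence at singular and nearly singular roots of smooth equations [5, 10], but we use no second derivative and no information on null spaces. On the line, we adapt Coppel's argument [4] on iterations without cycles of period two.

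## 2. Convergence analysis

Let $0<\varepsilon\le1/100$ and $\kappa=1+\varepsilon$. For numbers $L>0$ and $l\ge0$, we consider the following conditions, where $x,y\in B_R[x_0]$:

(H3) $L(R-s)\le a(s)\le\kappa L(R-s)$ for $0\le s\le R$;

(H4) $\|F'_x-F'_y\|\le\kappa L\|x-y\|+l$;

(H5) $\|A(x)-F'_x\|\le l$;

(H6) $\beta+\dfrac{l^2}{\varepsilon^2L}\le\beta^*$.

As in [12], the modulus in (H4) need not vanish at zero. This is what lets one theorem cover all three cases.

Replacing $F$, $G$, $A(x)$ by $F+\alpha I$, $G-\alpha I$, $A(x)+\alpha I$ changes neither (1.1) nor (1.3), and $G-\alpha I$ is maximal monotone. After a translation and a dilation, we may therefore assume in the lemmas and proofs that

$$\alpha=0,\qquad x_0=0,\qquad R=1.$$

We may also multiply (1.1) by a positive constant. In Lemmas 2.3 and 2.4 and in the proof of Theorem 2.5, we use this to make $L=1$. We write

$$T=F+G,\qquad f(t)=\int_t^1a(s)\,ds,$$

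so that $\beta^*=f(0)$. We begin with four lemmas.

**Lemma 2.1** ([8]; see [12, Lemma 2.2])**.** *Let $S$ be a bounded linear operator with $\langle Sh,h\rangle\ge m\|h\|^2$ for all $h$, where $m>0$. Then $(S+G)^{-1}$ is single-valued, defined on $\mathcal H$ and Lipschitz with constant $1/m$.*

**Lemma 2.2.** *Assume* (H1), (H2) *and $\beta\le f(0)$. Then we have the following:*

(1) *If $\|x\|\le s$, $\|y\|\le t$ and $s<t\le1$, then*

$$\langle Fy-Fx,y-x\rangle\ge\frac{f(s)-f(t)}{t-s}\|y-x\|^2.\tag{2.1}$$

(2) *There is a $1$-Lipschitz curve $\gamma:[0,1]\to B_1[0]$ with $\gamma(0)=0$ such that $T\gamma(t)$ contains an element of norm at most $f(t)$ for every $t$.*

(3) *The point $x^*=\gamma(1)$ is the only solution of* (1.1) *in $B_1[0]$, and $f(\|x^*\|)\ge f(0)-\beta$.*

*Proof.* For (1), integrate (H2) along the segment and use $\|(1-\tau)x+\tau y\|\le(1-\tau)s+\tau t$. The same integration shows that $F$ is strictly monotone on $B_1[0]$, since an open segment of this ball lies in its interior.

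Let $\mathcal N$ be the normal cone operator of $B_1[0]$. Since $F$ is continuous and monotone on the ball, $F+\mathcal N$ is maximal monotone [11, Theorem 3]. The domain of $G$ meets the interior of the ball, so $T+\mathcal N$ is maximal monotone too [11, Theorem 1]. Its domain is bounded, and hence it is surjective.

Put $r_0=F0+y_0$. If $b\in(T+\mathcal N)x$ and $x\ne0$, then (2.1) gives

$$\langle b-r_0,x\rangle\ge\langle Fx-F0,x\rangle\ge\big(f(0)-f(\|x\|)\big)\|x\|.$$

Hence, also when $x=0$,

$$f(0)-f(\|x\|)\le\|b-r_0\|.\tag{2.2}$$

For $t<1$, choose $\gamma(t)$ with $\frac{f(t)}{f(0)}r_0\in(T+\mathcal N)\gamma(t)$. By (2.2), $\|\gamma(t)\|\le t$, so the normal term vanishes. For $s<t<1$, the monotonicity of $G$ and (2.1) give

$$\frac{f(s)-f(t)}{t-s}\|\gamma(t)-\gamma(s)\|^2\le\big(f(s)-f(t)\big)\|\gamma(t)-\gamma(s)\|.$$

Thus $\gamma$ is $1$-Lipschitz and extends to $t=1$. Since the graph of $G$ is closed, $0\in T\gamma(1)$. Uniqueness follows from strict monotonicity, and the last assertion is (2.2) with $b=0$. □

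From now on, put

$$u^*=1-\|x^*\|.$$

Under (H3) and (H6), Lemma 2.2 gives $(u^*)^2\ge f(\|x^*\|)\ge l^2/\varepsilon^2$, that is,

$$l\le\varepsilon u^*.\tag{2.3}$$

Let $M_q(z)=Fq+F'_q(z-q)$. For $\|q\|<1$, Lemma 2.1 shows that $M_q(z)+Gz\ni0$ has exactly one solution. We denote it by $Nq$.

**Lemma 2.3.** *Assume* (H1)–(H6). *Let $\|q\|<1$, $d=\|Nq-q\|$ and $e=\|q-x^*\|$. Then we have the following:*

(1) *$a(\|q\|)\,d\le\|r\|$ for every $r\in Tq$.*

(2) *If $\|Nq\|\le1$, then $T(Nq)$ contains an element of norm at most $(\kappa d/2+l)d$.*

(3) *$a(\|q\|)\,\|Nq-x^*\|\le(\kappa e/2+l)e$.*

(4) *If $\|x\|<1-l$ and $v=\|x-q\|$, then the successor $x^+$ of $x$ in* (1.3) *is uniquely defined, and*

$$(1-\|x\|-l)\|x^+-Nq\|\le(\kappa v+2l)(v+d).$$

*Proof.* By (H4),

$$\|Fz-M_q(z)\|\le(\kappa\|z-q\|/2+l)\|z-q\|\qquad(z\in B_1[0]).\tag{2.4}$$

Assertion (2) holds because $F(Nq)-M_q(Nq)\in T(Nq)$. The operator $M_q+G$ takes the values $0$, $r$ and $M_q(x^*)-Fx^*$ at $Nq$, $q$ and $x^*$, respectively. So (1) and (3) follow from Lemma 2.1.

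For (4), note that $\langle A(x)h,h\rangle\ge(1-\|x\|-l)\|h\|^2$. At the point $Nq$, the operator $z\mapsto Fx+A(x)(z-x)+Gz$ takes the value

$$\big[Fx-Fq-A(x)(x-q)\big]+\big(A(x)-F'_q\big)(Nq-q).$$

By (H4) and (H5), its norm is at most $(\kappa v+2l)(v+d)$. Lemma 2.1 completes the proof. □

The next lemma is the rigidity estimate. The essential point is that its bound tends to zero with $u^*$, even though $\kappa>1$ is fixed.

**Lemma 2.4.** *Assume* (H1)–(H6). *Let $0\le t<1$, and put*

$$u=1-t,\qquad\theta=\frac{f(t)}{u\,a(t)},\qquad\mu=\frac{u^*}{u}.$$

*Then $1/(2\kappa)\le\theta\le\kappa/2$ and $\|N\gamma(t)-\gamma(t)\|\le\theta u$. If $\mu\le1/16$, then*

$$\|N\gamma(t)-\gamma(t+\theta u)\|\le2\mu^{1/4}u.\tag{2.5}$$

*Proof.* The first two assertions follow from (H3) and Lemma 2.3(1). In particular, $0.495\le\theta\le0.505$.

Put $q=\gamma(t)$ and rescale around $q$:

$$w=\frac{x^*-q}{u},\qquad y=\frac{Nq-q}{u},\qquad S=\frac{F'_q}{a(t)},\qquad\Psi(h)=\frac{F(q+uh)-Fq}{u\,a(t)}\quad(\|h\|\le1).$$

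Since $\|q\|\le t$ and $\gamma$ is $1$-Lipschitz, we have

$$1-\mu\le\|w\|\le1,\qquad\|y\|\le\theta,\qquad\langle Sy,y\rangle\ge\|y\|^2.$$

Consider the quadratic polynomial

$$\pi(s)=\langle\Psi(w)-sSy,\ w-sy\rangle.$$

Choose $r\in Tq$ with $\|r\|\le f(t)$. The monotonicity of $G$ at $q$ and $x^*$ gives $\langle Fx^*-Fq,x^*-q\rangle\le-\langle r,x^*-q\rangle$, and so $\pi(0)\le\theta$. Its monotonicity at $Nq$ and $x^*$ gives $\pi(1)\le0$. The coefficient of $s^2$ in $\pi$ is $\langle Sy,y\rangle$. Therefore

$$\pi(s)\le(1-s)\big(\theta-s\|y\|^2\big)\qquad(0\le s\le1).\tag{2.6}$$

Fix $s>0$ with $\sqrt\mu\le s\le1/4$. We apply (2.1) to $q+usy$ and $x^*$, whose norms are at most $t+us\theta$ and $1$. Since

$$f(t+us\theta)\ge f(t)-us\theta\,a(t)=(1-s)\theta u\,a(t),$$

we obtain

$$\langle\Psi(w)-\Psi(sy),w-sy\rangle\ge\frac{(1-s)\theta}{1-s\theta}\|w-sy\|^2.\tag{2.7}$$

By (2.3), $l/u\le\mu\le s/4$. Hence (2.4) gives $\|\Psi(h)-Sh\|\le(\|h\|+s/4)\|h\|$. As $\|sy\|\le0.505s$ and $\|w-sy\|\le1.13$, the left side of (2.7) differs from $\pi(s)$ by at most $s^2/2\le(1-s)s^2$. Combining (2.6) and (2.7), we get

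$$\theta\|w-sy\|^2\le(1-s\theta)\big(\theta-s\|y\|^2\big)+s^2.$$

When both sides are expanded, the terms $s^2\theta\|y\|^2$ cancel. What remains is

$$s\big(\|y\|^2-2\theta\langle w,y\rangle+\theta^2\big)\le\theta(1-\|w\|^2)+s^2\le2.01s^2.$$

Since $\|w\|\le1$, it follows that $\|y-\theta w\|^2\le2.01s$.

Now put $g=(\gamma(t+\theta u)-q)/u$. Then $\|g\|\le\theta$ and $\|g-w\|\le1-\theta$, so

$$\begin{aligned}\|g-\theta w\|^2&=(1-\theta)\|g\|^2+\theta\|g-w\|^2-\theta(1-\theta)\|w\|^2\\&\le\theta(1-\theta)(1-\|w\|^2)\le s/8.\end{aligned}$$

Thus $\|y-g\|\le2\sqrt s$. Taking the infimum over the admissible $s$ proves (2.5). □

We can now prove the main result.

**Theorem 2.5.** *There is an absolute constant $\varepsilon\in(0,1/100]$ with the following property. Let $\mathcal H$ be any real Hilbert space and $G$ any maximal monotone operator on it. If* (H1)–(H6) *hold, then we have the following:*

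(1) *The inclusion* (1.1) *has exactly one solution $x^*$ in $B_R[x_0]$, and Algorithm* 1.1 *converges to it.*

(2) *If $l=0$ and $\|x^*-x_0\|<R$, then the convergence is quadratic.*

*Proof.* Existence and uniqueness were shown in Lemma 2.2.

*Step 1. Choice of $\varepsilon$.* Put $\sigma_0=e_0=1$, $d_0=\kappa/2$, $v_0=1/300$ and

$$\begin{aligned}\sigma_{j+1}&=\sigma_j-d_j,&d_{j+1}&=\frac{(\kappa d_j/2+\varepsilon)d_j}{\sigma_{j+1}},\\e_{j+1}&=\frac{(\kappa e_j/2+\varepsilon)e_j}{\sigma_j},&v_{j+1}&=\frac{(\kappa v_j+2\varepsilon)(v_j+d_j)}{\sigma_j-v_j-\varepsilon}.\end{aligned}\tag{2.8}$$

These numbers depend only on $\varepsilon$. For $\varepsilon=0$, we have $\sigma_j=e_j=2d_j=2^{-j}$, and $V_j=2^jv_j$ satisfies

$$\frac1{V_{j+1}}=\frac{1-V_j}{V_j(1+2V_j)}\ge\frac1{V_j}-3.$$

Hence $0<V_j\le1/123$ for $j\le59$. By continuity, we can fix $\varepsilon\in(0,1/100]$ so that all terms with $j\le59$ are positive and

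$$\sigma_j-v_j-\varepsilon>0\quad(0\le j\le59),\qquad e_{59}+v_{59}\le2^{-58}.\tag{2.9}$$

*Step 2. The iterates follow $\gamma$.* Define $t_0=0$ and $t_{n+1}=t_n+f(t_n)/a(t_n)$. Let $u_n$, $\theta_n$, $\mu_n$ be the quantities of Lemma 2.4 at $t=t_n$. Then $u_{n+1}=(1-\theta_n)u_n$, and so

$$t_n\to1,\qquad1.98\mu_n\le\mu_{n+1}\le2.03\mu_n.$$

Let $m$ be the first index with $\mu_m\ge2^{-56}$, and put $m=\infty$ if $u^*=0$. We show by induction that, for $n\le m$, the iterate $x_n$ is defined and

$$b_n:=\frac{\|x_n-\gamma(t_n)\|}{u_n}\le40\mu_n^{1/4}.\tag{2.10}$$

We have $b_0=0$. Suppose that (2.10) holds for some $n<m$. Then $b_n\le1/100$, and by (2.3),

$$1-\|x_n\|-l\ge(1-b_n-\varepsilon\mu_n)u_n\ge0.989u_n.$$

Lemma 2.3(4) with $q=\gamma(t_n)$ shows that $x_{n+1}$ is defined. Together with Lemma 2.4, it gives

$$\begin{aligned}b_{n+1}&\le\frac1{1-\theta_n}\left[\frac{(\kappa b_n+2\varepsilon\mu_n)(b_n+\theta_n)}{0.989}+2\mu_n^{1/4}\right]\\&\le1.07b_n+4.1\mu_n^{1/4}\le46.9\mu_n^{1/4}.\end{aligned}\tag{2.11}$$

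Since $\mu_{n+1}^{1/4}\ge1.18\mu_n^{1/4}$, the induction is complete.

If $u^*=0$, then $x_n=\gamma(t_n)\to x^*$, and the proof is finished. Assume from now on that $u^*>0$. Either $m=0$ and $b_m=0$, or (2.11) gives $b_m\le46.9\cdot2^{-14}$. In both cases, with $u=u_m$,

$$b_m\le v_0,\qquad2^{-56}u\le u^*\le u,\qquad l\le\varepsilon u.$$

*Step 3. The next $59$ iterates.* We compare them with the exact Newton sequence $q_0=\gamma(t_m)$, $q_{j+1}=Nq_j$. We claim that, for $0\le j\le59$,

$$\begin{aligned}1-\|q_j\|&\ge\sigma_ju,&\|q_{j+1}-q_j\|&\le d_ju,\\\|q_j-x^*\|&\le e_ju,&\|x_{m+j}-q_j\|&\le v_ju.\end{aligned}$$

For $j=0$, this follows from Lemmas 2.2 and 2.4 and Step 2. In passing from $j$ to $j+1$, the first inequality follows from the triangle inequality. The second follows from Lemma 2.3(1) and (2), the third from Lemma 2.3(3), and the fourth from Lemma 2.3(4). Here we use $a(s)\ge1-s$, and (2.9) ensures that every step is defined. Consequently,

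$$\|x_{m+59}-x^*\|\le(e_{59}+v_{59})u\le2^{-58}u\le u^*/4.$$

*Step 4. Local convergence.* Suppose that $v=\|x_n-x^*\|\le u^*/4$. Lemma 2.3(4) with $q=x^*=Nx^*$ and (2.3) give

$$\|x_{n+1}-x^*\|\le\frac{\kappa v+2l}{(3/4-\varepsilon)u^*}\,v\le\frac v2.$$

Hence $x_n\to x^*$. For $l=0$, the same estimate proves (2). □

**Remark 2.6.** In cases (a) and (c), the majorizing sequence of [12] is

$$\tau_0=0,\qquad\tau_1=\frac\beta c,\qquad\tau_{n+1}=\tau_n+\frac1{a(\tau_n)}\int_0^{\tau_n-\tau_{n-1}}\omega(s)\,ds.$$

Suppose that it stays below $R$. Summing the expressions for $a(\tau_n)(\tau_{n+1}-\tau_n)$, we find

$$\beta^*-\beta\ge\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}\big[\omega(s-\tau_n)+\omega_0(\tau_n)-\omega_0(s)\big]\,ds.$$

All terms are nonnegative. Near Kantorovich's critical case, $\tau_1\approx R/2$ and $\tau_2\approx3R/4$, so the term $n=1$ alone is of order $1-p$ in case (a) and of order $K-K_0$ in case (c). Thus no sharper study of this sequence can give the next corollary.

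**Corollary 2.7.** *Let $\varepsilon$ be the constant of Theorem* 2.5.

(1) *In case* (a), *$\Delta(p)\le2(1+\varepsilon)^{-2p/(1-p)}$ for $1/(1+\varepsilon)\le p<1$.*

(2) *In case* (b), *Algorithm* 1.1 *converges if $2K\beta\le c^2-2l^2/\varepsilon^2$.*

(3) *In case* (c), *the generalized Newton method converges if $K\le(1+\varepsilon)K_0$ and $2K_0\beta\le c^2$.*

*Proof.* (1) Normalize so that $c=K=R=1$. Then $a(s)=1-s^p$ and

$$p(1-s)\le a(s)\le1-s.\tag{2.12}$$

Since $\kappa p\ge1$, condition (H3) holds with $L=p$. The weighted inequality of arithmetic and geometric means gives

$$t^p\le p\kappa t+(1-p)\kappa^{-p/(1-p)}.$$

So (H4) holds with $l=(1-p)\kappa^{-p/(1-p)}$. As $1-p\le\varepsilon p$ and $\beta^*=p/(1+p)$, we have $l^2/(\varepsilon^2L)\le2\kappa^{-2p/(1-p)}\beta^*$. Theorem 2.5 now gives (1).

For (2), take $L=K$. For (3), take $L=K_0$ and $l=0$. □

We next turn to the real line, where exact constants can be found.

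**Lemma 2.8.** *Let $\mathcal H=\mathbb R$ and $0<p\le1$. Assume* (H1) *and* (H2) *with $a(s)=1-s^p$ and $\beta=\int_0^\rho a(s)\,ds$, where $\rho\le1$. Suppose that $x^*\ge0$ and that the generalized Newton method does not converge. Then there are points $0\le s<t\le\rho$ such that $d=t-s$ satisfies*

$$d\le1-t,\qquad F(t)-F(s)\ge\big(F'(s)+F'(t)\big)d.\tag{2.13}$$

*Proof.* By Lemma 2.2, $x^*\le\rho$, and $x^*>0$ since otherwise the iterates are constant. By Lemma 2.1, $N$ is continuous on $(-1,1)$.

The number $Nx-x$ has the sign of $x^*-x$. Indeed, $Nx\le x<x^*$ and the monotonicity of $G$ would give $F(x^*)\le M_x(Nx)\le F(x)$, which is impossible. The other side is symmetric.

For $0\le s<x^*$, we have $Ns>0$, hence $-M_s(Ns)\ge y_0$, and so

$$a(s)(Ns-s)\le-F(s)-y_0\le\int_s^\rho a(\tau)\,d\tau.$$

As $a$ is decreasing and convex with $a(1)=0$, it follows that

$$Ns\le\rho,\qquad Ns\le(1+s)/2.$$

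Suppose that $t=Ns>x^*$ and $Nt\le s$. The monotonicity of $G$ gives $M_s(t)\le M_t(Nt)\le M_t(s)$, and (2.13) follows. It therefore suffices to prove convergence when no such pair exists. In that case,

$$s<Nt<t\qquad\text{whenever }0\le s<x^*<t\le Ns,\tag{2.14}$$

because, by the intermediate value theorem, $t=Ns'$ for some $s'\in[s,x^*)$.

We may assume that no iterate equals $x^*$. By (2.14), all iterates lie in $[0,1)$, and those to the left of $x^*$ form an increasing sequence $\{s_j\}$. If there are only finitely many of these, then $\{x_n\}$ eventually decreases to a fixed point of $N$, which must be $x^*$.

Otherwise, let $\bar s=\lim s_j$. The iterates occurring after $s_j$ and before $s_{j+1}$ lie in $(x^*,Ns_j]$. Hence $x_n\to x^*$ if $\bar s=x^*$. Suppose that $\bar s<x^*$. Then $Ns_j>\bar s$ for large $j$, so $s_{j+1}=Nt_j$ for some $t_j\in(x^*,Ns_j]$. A limit point $\bar t$ of $\{t_j\}$ satisfies $N\bar t=\bar s$ and $x^*<\bar t\le N\bar s$. This contradicts (2.14). □

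For $k>0$, define

$$J(k,P,Q)=\int_0^1\min\{k\tau-Q,\ k(1-\tau)-P\}\,d\tau.$$

This function is strictly increasing in $k$ and nonincreasing in $P$ and $Q$. For $|P-Q|\le k$, direct integration gives

$$J(k,P,Q)=\frac k4-\frac{P+Q}2-\frac{(P-Q)^2}{4k}.\tag{2.15}$$

In particular, $J(k,2,1)=0$ exactly when $k=\kappa_1$.

**Theorem 2.9.** *Let $\mathcal H=\mathbb R$, and let $G$ be any maximal monotone operator.*

(1) *In case* (c), *the generalized Newton method converges if $K<\kappa_1K_0$ and $2K_0\beta\le c^2$.*

(2) *In case* (a), *$\limsup_{p\to1}\Delta_1(p)^{1-p}\le\kappa_1^{-2}$.*

*Proof.* Normalize so that $c=R=1$, and put $p=1$ in case (c). After a reflection, we may assume that $x^*\ge0$. Suppose that the method does not converge, and take $s$, $t$, $d$ from Lemma 2.8. Put $P=F'(s)/d$ and $Q=F'(t)/d$. By (2.12) and (2.13),

$$P\ge2p,\qquad Q\ge p,\qquad\int_0^1\left[\frac{F'(s+\tau d)}d-P-Q\right]d\tau\ge0.\tag{2.16}$$

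(1) Here $K_0=1$ and $F'(s+\tau d)/d\le\min\{P+K\tau,\ Q+K(1-\tau)\}$. Thus $0\le J(K,P,Q)\le J(K,2,1)$, which forces $K\ge\kappa_1$.

(2) Put $k=d^{p-1}$. Now $F'(s+\tau d)/d\le\min\{P+k\tau^p,\ Q+k(1-\tau)^p\}$. Since $\tau^p\le\tau+1-p$, it follows from (2.16) that

$$J(k,2,1)+(k+2)(1-p)\ge0.$$

Fix $\lambda\in(1,\kappa_1)$. For $p$ close enough to $1$, this inequality forces $k>\lambda$, that is, $d<\lambda^{-1/(1-p)}$.

The mean of $F'$ on $[s,t]$ is at most $F'(s)+d^p$. So (2.13) gives $p(1-\rho)\le F'(t)\le d^p$. Therefore

$$\beta^*-\beta=f(\rho)\le\frac{(1-\rho)^2}2\le\frac{\lambda^{-2p/(1-p)}}{2p^2}.$$

Letting $p\to1$ and then $\lambda\to\kappa_1$ proves (2). □

Taking $G=\partial\phi$ and $\alpha=0$, we obtain from Theorem 2.5, Corollary 2.7 and Theorem 2.9 the same conclusions for the mixed variational inequality (1.2). No strong convexity of $\phi$ is needed.

## 3. Numerical examples

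The first example applies Theorem 2.9. The other two prove the remaining assertions of Section 1. Throughout, $\mathcal H=\mathbb R$, $x_0=0$, $\alpha=0$ and $c=R=1$.

**Example 3.1.** Consider (1.2) with $\phi(x)=|x|$ and

$$F(x)=x-\frac32+\frac{x\cos6x}6-\frac{\sin6x}{36},\qquad F'(x)=1-x\sin6x.$$

With $y_0=1$, we have $\beta=1/2$. The least center constant is $K_0=1$, and the least Lipschitz constant on $[-1,1]$ satisfies

$$5<|F''(1)|\le K\le\sqrt{37}<\kappa_1.$$

Theorem 2.9(1) therefore guarantees convergence, whereas even condition (1.7) would require $\beta<0.41$. The iterates are shown in Table 1.

**Example 3.2.** Let $G=0$, $0<p\le1$, $a(x)=1-|x|^p$ and $0<\beta\le\beta^*$. Let $\{\tau_n\}$ be the Newton sequence, started at $0$, for the function $-\beta+\int_0^xa$. It increases strictly to the zero $\rho\le1$ of this function, and $\tau_{n+1}\le(1+\tau_n)/2$.

Fix $n\ge1$ and put

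$$s=\tau_n,\qquad t=\tau_{n+1},\qquad d=t-s,\qquad P=\frac{a(s)}d,\qquad Q=\frac{a(t)}d.$$

Let $k=P+Q+\sqrt{2P^2+2Q^2}$, so that $J(k,P,Q)=0$ by (2.15). Define

$$\psi(x)=\max\big\{0,\ \min\{a(s)+k(x-s),\ a(t)+k(t-x)\}\big\},$$

$$F(x)=-\beta+\int_0^x\max\{a(\tau),\psi(\tau)\}\,d\tau.$$

On $[0,s]$, we have $F'=a$. On $[s,t]$, the function $\psi$ is concave, $a$ is convex and the two agree at the endpoints, so $F'=\psi$ there. Hence

$$F(s)=-a(s)d,\qquad F(t)=F(s)+\big(a(s)+a(t)\big)d=a(t)d.$$

The Newton iterates for $F$ are therefore $\tau_0,\dots,\tau_{n-1},s,t,s,t,\dots$, and they do not converge.

The function $\psi$ is $k$-Lipschitz and takes values in $[0,h]$, where $h=d(P+Q+k)/2$. Since $a$ is $p$-Hölder with constant $1$, we obtain

$$|F'(x)-F'(y)|\le\max\{1,k^ph^{1-p}\}\,|x-y|^p.\tag{3.1}$$

We use this construction in three ways.

(1) Take $p=1$, $\beta=1/2$ and $n=1$. Then $s=1/2$, $t=3/4$, $P=2$, $Q=1$ and $k=\kappa_1$. Since $h<3/2$, we have $|F'(x)-1|\le|x|$. This is a problem of type (c) with $K_0=1$, $K=\kappa_1$ and $2K_0\beta=c^2$. Thus Theorem 2.9(1) fails for every $K\ge\kappa_1K_0$.

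(2) Fix $p<1$ and take $\beta=\beta^*$. As $n\to\infty$, we have $s\to1$, $a(s)\sim p(1-s)$ and $d\sim(1-s)/2$. Hence $P\to2p$, $Q\to p$, $k\to p\kappa_1$ and $h\to0$. For some $n$, therefore, $k^ph^{1-p}<1$. By continuity, this remains true for a slightly smaller $\beta$. By (3.1), we obtain a problem of type (a) with $K=1$. Thus $\Delta_1(p)>0$.

(3) Fix $\lambda>\kappa_1$ and let $p\to1$. Put

$$v=\lambda^{-1/(1-p)},\qquad\beta=\beta^*-(1-p)v^2.$$

By (2.12), $1-\rho=o(v)$. Let $n$ be the first index with $1-\tau_n\le v$. Then $v/2<1-s\le v$, and (2.12) gives

$$d=\frac{f(s)-(1-p)v^2}{a(s)}=\Big(\frac12+o(1)\Big)(1-s).$$

Hence $P\to2$, $Q\to1$, $k\to\kappa_1$, and eventually $h\le3v$. It follows that $\limsup k^ph^{1-p}\le\kappa_1/\lambda<1$. So, for $p$ close to $1$,

$$\Delta_1(p)\ge(1-p)\lambda^{-2/(1-p)}.$$

Letting $\lambda\to\kappa_1$ and using Theorem 2.9(2), we conclude that

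$$\lim_{p\to1}\Delta_1(p)^{1-p}=(3+\sqrt{10})^{-2}.$$

Together with Corollary 2.7(1), this shows that $\log(1/\Delta(p))$ has exact order $1/(1-p)$ as $p\to1$.

| $n$ | $x_n$ in Example 3.1 | $x_n$ in Example 3.2(1) |
|---|---|---|
| 0 | 0 | 0 |
| 1 | 0.5000 | 1/2 |
| 2 | 0.5930 | 3/4 |
| 3 | 0.5818 | 1/2 |
| 4 | 0.5816 | 3/4 |

Table 1. Two problems with $2K_0\beta=c^2$, below and at the ratio $K/K_0=3+\sqrt{10}$

**Example 3.3.** Let $G=0$ and $F(x)=x-x^2/2-\beta$, where $0<2\beta<1$ and $2\beta>1-4l^2$. Then $K=1$ and $F'(x^*)=u^*=\sqrt{1-2\beta}<2l$. For a small $\delta>0$, define

$$A(x)=\begin{cases}\dfrac{F(x)}{2(x-x^*)},&0<|x-x^*|<\delta,\\[2mm]F'(x),&\text{otherwise.}\end{cases}$$

As $x\to x^*$ with $x\ne x^*$, we have $|A(x)-F'(x)|\to u^*/2<l$. So this is a problem of type (b) if $\delta$ is small enough.

The exact Newton iterates increase to $x^*$ without reaching it. Hence the sequence (1.3) enters the set $0<|x-x^*|<\delta$. From then on, $x_{n+1}=2x^*-x_n$, and it does not converge. Thus the term $l^2$ in Corollary 2.7(2) has the correct order, and its coefficient cannot be less than $4$.
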